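\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{algorithmNS}{Algorithm 4--NS}

\newcommand{\R}{\mathbb{R}}
\newcommand{\etab}{\boldsymbol{\eta}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\fb}{\mathbf{f}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\hb}{\mathbf{h}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\xd}{\mathbf{x}^\dagger}
\newcommand{\Soft}{\mathbf{S}_\mu}

\begin{document}

\title{A short regularization proof for frame-based image\\
deblurring with a nonstationary preconditioner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
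Cai, Donatelli, Bianchi, and Huang introduced a deblurring method that
alternates an approximated Tikhonov step with soft-thresholding of frame
coefficients and stops by the discrepancy principle. They proved that, as the
noise vanishes, its output tends to the solution closest to the initial guess.
Their analysis assumes a spectral equivalence between the blurring matrix and
its approximation, and a threshold bounded by a prescribed multiple of the
noise level.

We give a short and self-contained proof of this theorem, which uses neither
the noise-free iteration nor the continuity of the iterates with respect to the
data. Under the same spectral equivalence, the proof shows that the method
stops for every threshold and every positive noise level, and it gives an
explicit error bound in terms of the smallest positive singular value of the
blurring matrix. It follows that the threshold may tend to zero at any rate.
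\end{abstract}

\section{Introduction}

In image deblurring one looks for an image $\fb\in\R^d$, stored as a vector,
given an observation
\begin{equation}\label{eq:model}
\gb^\delta=\gb+\etab,\qquad \gb=A\fb,\qquad \|\etab\|\le\delta .
\end{equation}
Here $A\in\R^{d\times d}$ describes the blur and the boundary conditions,
$\delta>0$ is the noise level, and $\|\cdot\|$ is the Euclidean norm. The matrix
$A$ is typically very ill-conditioned, and we allow it to be singular. To
exploit sparsity, the image is expanded in a tight frame. If
$W\in\R^{s\times d}$ satisfies $W^TW=I$, then the coefficient vector $W\fb$
solves
\begin{equation}\label{eq:sys}
AW^T\xb=\gb .
\end{equation}

A well-known method for this problem is the modified linearized Bregman
algorithm \cite{COS}, whose natural preconditioner is $(AA^T+\alpha I)^{-1}$.
In the setting without frames, Donatelli and Hanke \cite{DH} showed that the
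Tikhonov correction can be computed from a cheaper operator $C$, close to $A$,
with $\alpha$ chosen adaptively. Cai, Donatelli, Bianchi, and Huang \cite{CDBH}
merged the two ideas in their Algorithm 4--NS. Their main theoretical result
\cite[Theorem~10]{CDBH} says that, under the two conditions
\eqref{eq:spec} and \eqref{eq:coupling} recalled below, the output converges as
$\delta\to0$ to the solution of \eqref{eq:sys} closest to the initial guess.

The proof in \cite{CDBH} treats the thresholding as additional noise, and
derives monotonicity of the error and finite termination. It then invokes the
convergence theorem of \cite{DH} for exact data, and transfers it to noisy data
through the continuity of each iterate with respect to the data and the
behaviour of the stopping index as $\delta\to0$. Bianchi and Buccini \cite{BB}
later adapted this analysis to more general regularization operators, keeping
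the same bound on the threshold.

In this paper we show that the theorem follows from a single run of the
algorithm, at a fixed noise level, by two observations:
\begin{enumerate}
\item[(1)] every step lowers, by at least a fixed amount, a quantity that is
bounded from below, so the algorithm stops;
\item[(2)] at the last iterate, the component of the error in the null space of
$AW^T$ is controlled by the threshold, and the orthogonal component is
controlled by the residual.
\end{enumerate}
Convergence for exact data, continuity of the iterates, estimates of the
Tikhonov parameters, and the asymptotics of the stopping index are all avoided.
Moreover, condition \eqref{eq:coupling} can be replaced by the weaker
requirement that the threshold tends to zero.

The tools are known, and our contribution is the way they are combined. The
estimate for one step comes from \cite{DH}, and the underlying argument goes
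back to Hanke \cite{H97}. It expresses the fact that a Tikhonov step is a
projection onto a level set of the residual, a viewpoint developed in
\cite{BLS}. The decreasing quantity in (1) is, up to constants, the dual
objective of the linearized Bregman method \cite{Yin}, or equivalently a Bregman
distance \cite{LSW}. Jin and Lu \cite{JL} used it for a closely related
iteration, with the exact operator, parameters $\alpha$ fixed a priori, and a
different stopping rule; their regularization proof also passes through the
noise-free iteration. Observation (2) is standard linear algebra.

Section~\ref{sec:alg} recalls the algorithm and its assumptions.
Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:hilbert},
which is not needed for the theorem of \cite{CDBH}, gives a substitute for (2)
in infinite dimension. Section~\ref{sec:concl} closes the paper.

\section{Approximated Tikhonov steps with thresholding}\label{sec:alg}

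Let $C\in\R^{d\times d}$ and set $K=AW^T$ and $L=CW^T$, so that $KK^T=AA^T$ and
$LL^T=CC^T$. For $\mu\ge0$, soft-thresholding is the map
\[
[\Soft(\zb)]_i=\operatorname{sgn}(z_i)\max\{|z_i|-\mu,\,0\}.
\]
The vector $\zb-\Soft(\zb)$ is obtained by clipping the entries of $\zb$ to
$[-\mu,\mu]$. It is therefore the point of the cube $Q_\mu=[-\mu,\mu]^s$ nearest
to $\zb$:
\begin{equation}\label{eq:cube}
\zb-\Soft(\zb)\in Q_\mu,\qquad
\|\Soft(\zb)\|\le\|\zb-\ub\|\quad\text{for all }\ub\in Q_\mu .
\end{equation}

\begin{assumption}\label{hp}
There is $\rho\in(0,1/2)$ such that
\begin{equation}\label{eq:spec}
\|(C-A)\vb\|\le\rho\|A\vb\|\qquad\text{for all }\vb\in\R^d .
\end{equation}
\end{assumption}

Taking $\vb=W^T\ub$, we obtain
\begin{equation}\label{eq:specK}
\|(L-K)\ub\|\le\rho\|K\ub\|\qquad\text{for all }\ub .
\end{equation}
In addition to Assumption~\ref{hp}, the analysis in \cite{CDBH} requires the
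threshold $\mu=\mu(\delta)$ to satisfy
\begin{equation}\label{eq:coupling}
\|L(\ub-\Soft(\ub))\|\le\rho\delta\qquad\text{for all }\ub\in\R^s .
\end{equation}
We assume \eqref{eq:coupling} only where it is mentioned. The algorithm, with
the name it has in \cite{CDBH}, is the following.

\begin{algorithmNS}
Fix $\zb^0\in\R^s$, $q\in(2\rho,1)$, and $\tau=(1+2\rho)/(1-2\rho)$. For
$n=0,1,\dots$, set
\[
\xb^n=\Soft(\zb^n),\qquad \rb^n=\gb^\delta-K\xb^n .
\]
If $\|\rb^n\|\le\tau\delta$, stop and return $\xb_\delta=\xb^n$. Otherwise find
$\alpha_n>0$ such that
\begin{equation}\label{eq:alpha}
\alpha_n\|(LL^T+\alpha_nI)^{-1}\rb^n\|=q_n\|\rb^n\|,\qquad
q_n=\max\Big\{q,\;2\rho+\frac{(1+\rho)\delta}{\|\rb^n\|}\Big\},
\end{equation}
and set
\[
\wb^n=(LL^T+\alpha_nI)^{-1}\rb^n,\qquad
\hb^n=L^T\wb^n,\qquad
\zb^{n+1}=\zb^n+\hb^n .
\]
\end{algorithmNS}

Since $2\rho+(1+2\rho)/\tau=1$, whenever $\|\rb^n\|>\tau\delta$ we have
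\begin{equation}\label{eq:qbar}
q_n\le\bar q:=\max\{q,\;2\rho+(1+\rho)/\tau\}<1 .
\end{equation}
We denote by $\xd$ the solution of \eqref{eq:sys} closest to $\zb^0$, so that
$\xd-\zb^0$ is orthogonal to $\ker K$. The error $\eb^n=\xd-\xb^n$ satisfies
\begin{equation}\label{eq:Ke}
K\eb^n=\rb^n-\etab .
\end{equation}

\section{Termination and regularization}\label{sec:proof}

We begin with a single step. Unlike \cite{CDBH}, we measure the error at
$\xb^n$ rather than at $\zb^n$, so the threshold does not enter the estimate.

\begin{proposition}\label{prop:step}
Let Assumption~\ref{hp} hold and let $\|\rb^n\|>\tau\delta$. Then
\eqref{eq:alpha} has a unique solution $\alpha_n>0$, and
\begin{equation}\label{eq:step}
\langle\eb^n-\hb^n,\hb^n\rangle\ge\rho\|\rb^n\|\|\wb^n\|,
\qquad
\|L\hb^n\|\ge(1-\bar q)\tau\delta .
\end{equation}
\end{proposition}

\begin{proof}
We omit the superscript $n$. By \eqref{eq:Ke}, $\rb-L\eb=\etab+(K-L)\eb$. Hence
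\eqref{eq:specK} and the definition of $q_n$ give
\begin{equation}\label{eq:misfit}
\|\rb-L\eb\|\le\delta+\rho(\|\rb\|+\delta)\le(q_n-\rho)\|\rb\| .
\end{equation}
In particular,
$\operatorname{dist}(\rb,\operatorname{range}L)<q_n\|\rb\|<\|\rb\|$. In an
orthonormal eigenbasis of $LL^T$, with eigenvalues $\lambda_i\ge0$, the matrix
$\alpha(LL^T+\alpha I)^{-1}$ is diagonal with entries
$\alpha/(\lambda_i+\alpha)$. Thus $\alpha\|(LL^T+\alpha I)^{-1}\rb\|$ increases
continuously and strictly from $\operatorname{dist}(\rb,\operatorname{range}L)$
to $\|\rb\|$ as $\alpha$ runs over $(0,\infty)$. This proves the first claim.

Now $\rb-L\hb=\alpha_n\wb$, and this vector has norm $q_n\|\rb\|$. Therefore
$\|L\hb\|\ge(1-q_n)\|\rb\|\ge(1-\bar q)\tau\delta$ and, by \eqref{eq:misfit},
\[
\langle\eb-\hb,\hb\rangle
=\langle\rb-L\hb,\wb\rangle-\langle\rb-L\eb,\wb\rangle
\ge q_n\|\rb\|\|\wb\|-(q_n-\rho)\|\rb\|\|\wb\| .\qedhere
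\]
\end{proof}

\begin{corollary}\label{cor:stop}
Under Assumption~\ref{hp}, Algorithm 4--NS stops after finitely many steps for
every $\delta>0$ and every $\mu\ge0$.
\end{corollary}

\begin{proof}
Define
\begin{equation}\label{eq:D}
D_n=\|\xb^n\|^2-2\langle\zb^n,\xd\rangle+\|\xd\|^2
=\|\eb^n\|^2-2\langle\zb^n-\xb^n,\xd\rangle .
\end{equation}
Since $\zb^n-\xb^n\in Q_\mu$, we have $D_n\ge-2\mu\|\xd\|_1$. Moreover,
\eqref{eq:cube} with $\zb=\zb^{n+1}$ and $\ub=\zb^n-\xb^n$ gives
$\|\xb^{n+1}\|\le\|\xb^n+\hb^n\|$. Consequently,
\begin{equation}\label{eq:descent}
\begin{aligned}
D_n-D_{n+1}&\ge\|\xb^n\|^2-\|\xb^n+\hb^n\|^2+2\langle\hb^n,\xd\rangle\\
&=\|\hb^n\|^2+2\langle\eb^n-\hb^n,\hb^n\rangle .
\end{aligned}
\end{equation}
By \eqref{eq:step}, each step lowers $D_n$ by at least the positive constant
$\big((1-\bar q)\tau\delta/\|L\|\big)^2$. This can happen only finitely many
times.
\end{proof}

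We can now prove the main result. Case (b) below is
\cite[Theorem~10]{CDBH}, with its standing assumptions written out.

\begin{theorem}\label{th:main}
Let Assumption~\ref{hp} hold, and suppose that $\zb^0$ does not solve
\eqref{eq:sys}. Then $A\ne0$, and for all $\delta>0$, $\mu\ge0$, and data
satisfying \eqref{eq:model}, the output of Algorithm 4--NS satisfies
\begin{equation}\label{eq:bound}
\|\xd-\xb_\delta\|\le\sqrt s\,\mu+\frac{(\tau+1)\,\delta}{\sigma},
\end{equation}
where $\sigma$ is the smallest positive singular value of $A$. In particular,
for positive noise levels $\delta_m\to0$ and thresholds $\mu_m\ge0$, the outputs
$\xb_{\delta_m}$ converge to the solution $\xd$ of \eqref{eq:sys} closest to
$\zb^0$ in each of the following cases:
\begin{enumerate}
\item[\rm(a)] $\mu_m\to0$;
\item[\rm(b)] every pair $(\mu_m,\delta_m)$ satisfies \eqref{eq:coupling}.
\end{enumerate}
In case {\rm(b)} the error is $O(\delta_m)$.
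\end{theorem}

\begin{proof}
If $A$ were zero, then $\gb$ would be zero and $\zb^0$ would solve
\eqref{eq:sys}. So $\sigma$ is defined, and it is also the smallest positive
singular value of $K$, because $KK^T=AA^T$.

Let $n$ be the stopping index and let $\Pi$ be the orthogonal projector onto
$\ker K$. By \eqref{eq:specK} we have $L\Pi=0$, hence $\Pi\hb^k=\Pi L^T\wb^k=0$
for every $k<n$. Thus $\Pi\zb^n=\Pi\zb^0=\Pi\xd$, and
\[
\|\Pi\eb^n\|=\|\Pi(\zb^n-\xb^n)\|\le\sqrt s\,\mu .
\]
On the other hand, \eqref{eq:Ke} and the stopping rule give
\[
\sigma\|(I-\Pi)\eb^n\|\le\|K\eb^n\|\le(\tau+1)\delta .
\]
These two inequalities prove \eqref{eq:bound}, and with it case (a).

Finally, $\Soft(\ub)=0$ whenever $\|\ub\|\le\mu$, so \eqref{eq:coupling} implies
$\mu\|L\|\le\rho\delta$. Since $\|L\|\ge(1-\rho)\|K\|>0$, in case (b) we have
$\mu_m=O(\delta_m)$, and \eqref{eq:bound} applies again.
\end{proof}

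\section{The infinite-dimensional case}\label{sec:hilbert}

For blurring matrices $\sigma$ is very small, so \eqref{eq:bound} should not be
read as a practical error estimate. Since the argument of \cite{CDBH} descends
from the Hilbert space analysis in \cite{DH}, one may ask whether the noise-free
iteration and the continuity of the iterates become necessary when no positive
$\sigma$ exists. The next result shows that they can still be avoided. The case
$\mu_m=0$ is the iteration of \cite{DH}. We write $T$ for the adjoint and use
the convention $0\cdot\infty=0$.

\begin{proposition}\label{prop:hilbert}
Let $K,L$ be bounded linear operators from $\ell^2$ to a real Hilbert space that
satisfy \eqref{eq:specK} with $0<\rho<1/2$. Let
$\gb\in\operatorname{range}K$, and let $\xd$ be the solution of $K\xb=\gb$
closest to $\zb^0\in\ell^2$. Suppose that $\|\gb^{\delta_m}-\gb\|\le\delta_m$
with $0<\delta_m\to0$, and that the numbers $\varepsilon_m=\mu_m\|\xd\|_1$ are
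finite and tend to zero. Then Algorithm 4--NS stops for every $m$, and
$\|\xd-\xb_{\delta_m}\|\to0$.
\end{proposition}

\begin{proof}
The proofs of Proposition~\ref{prop:step} and Corollary~\ref{cor:stop} remain
valid, with the spectral theorem in place of the eigenbasis and
$Q_\mu=\{\ub\in\ell^2:\|\ub\|_\infty\le\mu\}$. We suppress the dependence of the
iterates on $m$. From \eqref{eq:D}, \eqref{eq:descent}, and \eqref{eq:step},
\begin{equation}\label{eq:two}
\big|D_k-\|\eb^k\|^2\big|\le2\varepsilon_m,\qquad
2\rho\|\rb^k\|\|\wb^k\|\le D_k-D_{k+1}.
\end{equation}
As $\|\eb^0\|\le\|\xd\|+\|\zb^0\|$, the number $M=\sup_m(D_0+2\varepsilon_m)$ is
finite. It bounds $D_k$, $D_0-D_k$, and $\|\eb^k\|^2$ in every run.

For $t>0$ and $m$ so large that $\tau\delta_m\le t$, let $n(t)$ be the first
index with $\|\rb^{n(t)}\|\le t$; it does not exceed the stopping index. The
function $E(t)=\limsup_m D_{n(t)}$ is nondecreasing, takes values in $[0,M]$,
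and bounds $\limsup_m\|\xd-\xb_{\delta_m}\|^2$ from above. It is enough to show
that $E_0=\lim_{t\to0}E(t)$ is zero.

Fix $t<1$, and put $n=n(t)$, $j=n(\sqrt t)\le n$, and $c=3/(2\rho)$. By
\eqref{eq:Ke} and \eqref{eq:specK}, $\|K\eb^n\|\le2t$ and $\|L\eb^n\|\le3t$.
We take the inner product of
\[
\eb^n=(\xd-\zb^0)+(\zb^n-\xb^n)-\sum_{k<n}L^T\wb^k
\]
with $\eb^n$. Since $\langle\zb^n-\xb^n,\xb^n\rangle\ge0$, for every vector
$\vb$ we get
\[
\|\eb^n\|^2\le\sqrt M\,\|\xd-\zb^0-K^T\vb\|+2t\|\vb\|+\varepsilon_m
+3t\sum_{k<n}\|\wb^k\| .
\]
We have $\|\rb^k\|>\sqrt t$ for $k<j$ and $\|\rb^k\|>t$ for $j\le k<n$. Hence,
by \eqref{eq:two}, the last term is at most $cM\sqrt t+c(D_j-D_n)$. Moving
$cD_n$ to the left and letting $m\to\infty$, we obtain
\[
(1+c)E(t)\le\sqrt M\,\|\xd-\zb^0-K^T\vb\|+2t\|\vb\|+cM\sqrt t+cE(\sqrt t).
\]
As $t\to0$, this gives $E_0\le\sqrt M\,\|\xd-\zb^0-K^T\vb\|$. The vector
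$\xd-\zb^0$ lies in $(\ker K)^\perp$, which is the closure of the range of
$K^T$, and $\vb$ is arbitrary. Therefore $E_0=0$.
\end{proof}

\section{Conclusion}\label{sec:concl}

The regularization theorem of \cite{CDBH} follows from one descent inequality
and an orthogonal splitting of the final error. Under Assumption~\ref{hp}, the
same proof gives termination for any threshold, and convergence whenever the
threshold and the noise level both tend to zero. We have not weakened
Assumption~\ref{hp}, which is restrictive in applications (see the discussion in
\cite{BB}), and our analysis does not cover the variant of \cite{CDBH} with a
stationary parameter $\alpha$.

\end{document}
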